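\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\newcommand{\E}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\FB}{\text{FB}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Feedback Gains for Memoryless Gaussian Multi-Antenna Multiple-Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The largest multiplicative feedback gain is determined for memoryless $K$-user Gaussian multiple-access channels with average power constraints and arbitrary channel matrices. Feedback enlarges the capacity region by at most the factor $4/3$ if $K\le4$. For $K\ge4$, the factor is the largest single-antenna sum-rate gain, which increases with $K$ to approximately 1.537. These factors are optimal for every $K\ge2$, and for two or three users they exceed the single-antenna values. Kramer's sum-rate bound (2021) thereby extends to the whole capacity region, to any number of antennas, and to i.i.d.\ fading known at the receiver. The limiting feedback sum-rate capacity is also found for a massive number of equal-power, single-antenna users with static, independent, isotropic channel vectors.
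\end{abstract}

\section{Introduction}
\label{sec:introduction}
A Gaussian multiple-access channel (MAC) with $K\ge2$ users and $m$ receive antennas is described by
\begin{align} \label{eq:model}
   Y = Z + \sum_{k=1}^K H_k X_k .
\end{align}
Each input $X_k$ is a complex vector of any finite dimension, and the matrices $H_k$ are fixed and known to all terminals. The noise vectors are independent over time and circularly-symmetric Gaussian with covariance matrix $I$. The users have independent, uniformly distributed messages $W_k$. With feedback, the input $X_{k,i}$ at time $i$ is a function of $W_k$ and $Y^{i-1}=(Y_1,\dots,Y_{i-1})$. A code of length $n$ must satisfy
\begin{align} \label{eq:power}
   \tr Q_k \le P_k, \quad Q_k=\frac1n\sum_{i=1}^n \E{X_{k,i}X_{k,i}^\dagger}
\end{align}
for all $k$. Rates are in nats per channel use, and the average error probability is required to vanish.

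Let $\cC$ and $\cC_\FB$ be the capacity regions without and with feedback, and let $C$ and $C_\FB$ be their largest sum-rates. The region $\cC$ consists of the non-negative tuples for which some $Q_k\succeq0$ with $\tr Q_k\le P_k$ give
\begin{align} \label{eq:C}
   \sum_{k\in\cA}R_k \le \ln\det\left(I+Q(\cA)\right), \;\;
   Q(\cA)=\sum_{k\in\cA}H_kQ_kH_k^\dagger
\end{align}
for every set $\cA$ of users (see~\cite[Ch.~9]{ElGamal-Kim}).

Most results on $\cC_\FB$ concern the scalar channel $H_k=1$. Thomas~\cite{Thomas} proved $C_\FB\le2C$, and Ozarow~\cite{Ozarow} found $\cC_\FB$ for two users. For equal powers $P_k=\pi/K$, the code of Kramer~\cite{Kramer02} and the converse of Sula, Gastpar, and Kramer~\cite{Sula} give $C_\FB=\ln(1+\pi\lambda)$, where $\lambda\in[1,K]$ solves
\begin{align*}
   (1+\pi\lambda)^{K-1}=\left(1+\pi\lambda-\pi\lambda^2/K\right)^K .
\end{align*}
We write $g_K(\pi)$ for this capacity. Eliminating $\lambda$ shows that $r=g_K(\pi)$ solves
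\begin{align} \label{eq:g}
   w(r)=\pi\, b_K(r), \quad r>0
\end{align}
where
\begin{align}
   w(r)=4\sinh^2(r/2), \quad b_K(r)=K\left(1-e^{-r/K}\right).
\end{align}
We define $g_\infty$ in the same way with $b_\infty(r)=r$, and we set
\begin{align} \label{eq:F}
   F_K(\pi)=\frac{g_K(\pi)}{\ln(1+\pi)}, \quad \gamma_K=\max_{\pi>0}F_K(\pi).
\end{align}
Kramer~\cite{Kramer21} showed that every scalar MAC satisfies
\begin{align} \label{eq:Kramer}
   C_\FB\le\gamma_\infty C, \quad \gamma_\infty\approx1.537 .
\end{align}

Less is known for several antennas. Jafar and Goldsmith~\cite{Jafar} found $\cC_\FB$ for two users when either the receiver or both users have one antenna. Belhadj Amor et al.~\cite{BelhadjAmor} gave multi-letter expressions for linear feedback codes, and Gohari and Kramer~\cite{Gohari} developed general dependence-balance bounds. Factor-of-two bounds are available even for colored noise~\cite{Pombra,Ordentlich}, but we know of no smaller constant that has been proved for all channels~\eqref{eq:model}. One cannot simply apply \eqref{eq:Kramer} to each spatial dimension, because dependence that the users create in one dimension can be used for beamforming in another.

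The main result of this paper is that every channel \eqref{eq:model} satisfies
\begin{align} \label{eq:main}
   \cC_\FB\subseteq\Gamma_K\cdot\cC, \quad
   \Gamma_K=\begin{cases} 4/3, & K=2,3,4 \\ \gamma_K, & K\ge4 \end{cases}
\end{align}
and that for no $K\ge2$ can $\Gamma_K$ be replaced by a smaller constant. Additional antennas thus raise the largest sum-rate gain for two or three users, but not for four or more. Sec.~\ref{sec:feedback-gains} proves \eqref{eq:main}, tightens the sum-rate bound when $C/m$ is large, and treats fading and massive access. Sec.~\ref{sec:conclusions} summarizes the results and lists open cases.

\section{Feedback Gains}
\label{sec:feedback-gains}
Table~\ref{tab:gains} compares $\gamma_K$ with $\Gamma_K$. Our converses start from an inequality for one use of a real channel. Let $U_1,\dots,U_K$ be arbitrarily dependent real random variables with finite variances. Let $\tilde Y=\tilde Z+\sum_kU_k$, where $\tilde Z$ is standard normal and independent of $(U_1,\dots,U_K)$. Define
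\begin{align}
   & q=\sum_k\Var(U_k), \quad r=2I(U_1,\dots,U_K;\tilde Y), \nonumber\\
   & d=2\sum_kI(U_k;\tilde Y). \label{eq:qrd}
\end{align}
Then for every $L$ with $K\le L\le\infty$ we have
\begin{align} \label{eq:basic}
   w(r)\le q\, b_L(d).
\end{align}
This is an explicit counterpart of the Gaussian optimality result in~\cite[Thm.~2]{Sula}. Appendix~\ref{app:basic} gives a direct proof.

\begin{table}[t]
\centering
\caption{Largest sum-rate gain factors (decimals are rounded).}
\label{tab:gains}
\begin{tabular}{l|ccccc}
\hline
Number of users $K$ & 2 & 3 & 4 & 10 & $\infty$ \\
\hline
Scalar channels, $\gamma_K$ & 1.19 & 1.28 & $4/3$ & 1.45 & 1.54 \\
All channels \eqref{eq:model}, $\Gamma_K$ & $4/3$ & $4/3$ & $4/3$ & 1.45 & 1.54 \\
\hline
\end{tabular}
\end{table}

The scalar capacity \eqref{eq:g} corresponds to equality in \eqref{eq:basic} with $d=r$. For a vector channel, the dependence balance $d\le r$ holds only on average over the dimensions. We therefore need a bound that is affine in $r$, $d$, and $\ln(1+q)$ and that holds on the entire set \eqref{eq:basic}, including the points with $d>r$.

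\subsection*{Properties of $F_K(\pi)$}
The functions \eqref{eq:F} behave as follows.
\begin{enumerate}
\item \label{p:mono} $\gamma_K$ increases strictly with $K$ and tends to $\gamma_\infty$.
\item \label{p:peak} For $4\le L\le\infty$, the function $F_L$ has exactly one stationary point $\pi_L^*$, which is its maximizer. Moreover, $\gamma_4=4/3$.
\item \label{p:plane} For $4\le L\le\infty$ and $q_0\ge\pi_L^*$, there are $\alpha>0$, $0<\beta<1$, and $\tau\ge0$ such that all non-negative $q,r,d$ satisfying \eqref{eq:basic} also satisfy
\begin{align} \label{eq:plane}
   r\le\alpha\ln(1+q)+\beta d+\tau
\end{align}
with equality for $q=q_0$ and $r=d=g_L(q_0)$. If $q_0=\pi_L^*$, then $\tau=0$ and $\alpha/(1-\beta)=\gamma_L$.
\end{enumerate}
We begin with Property~\ref{p:mono}. For $2\le K\le\infty$, the logarithmic derivative of $w/b_K$ is at least $\coth(r/2)-1/r>0$. Hence $g_K$ is a smooth bijection of $(0,\infty)$ with $g_K'>0$. The ratio of $\ln(1+w(r)/b_K(r))$ to $r$ tends to 1 as $r\to0$ and as $r\to\infty$. It is less than 1 when $b_K(r)>1$, because $w(r)<e^r-1$. The maximum in \eqref{eq:F} is therefore attained at a stationary point. For $r>0$, the value $b_K(r)$ increases strictly with $K$ to $r$. Thus $g_K(\pi)$ increases strictly to $g_\infty(\pi)$, and Property~\ref{p:mono} follows.

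We prove Properties~\ref{p:peak} and~\ref{p:plane} together. As in~\cite{Kramer-Gastpar,Ardestanizadeh,Sula}, we attach a Lagrange multiplier to the dependence term. The new step is to compare the resulting value with $\ln(1+q)$ at all powers simultaneously.

Put $\kappa=1/L$. The case $q=0$ forces $r=0$ and is trivial. For $q>0$, the bound \eqref{eq:basic} says that $\kappa w(r)<q$ and
\begin{align*}
   d\ge D(r,q):=b_L^{-1}\left(w(r)/q\right).
\end{align*}
The partial derivatives of $D$ are
\begin{align} \label{eq:D}
   D_r=\frac{w'(r)}{q-\kappa w(r)}, \quad
   D_q=-\frac{w(r)}{q\,(q-\kappa w(r))}.
\end{align}
For $\beta>0$ define $M(q)=\max_r\,[r-\beta D(r,q)]$. Since $D_r$ increases from $0$ to $\infty$ over the permitted range of $r$, the maximizer is the unique solution of $\beta D_r=1$, i.e., of
\begin{align} \label{eq:qx}
   q=\beta w'(r)+\kappa w(r)=\frac{4x(\beta+\kappa x)}{1-x^2}
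\end{align}
where $x=\tanh(r/2)$. This is a smooth increasing bijection between $x\in(0,1)$ and $q\in(0,\infty)$. At the maximizer we have $0\le M(q)\le r$, so $M(0+)=0$. Furthermore,
\begin{align} \label{eq:Mprime}
   M'(q)=-\beta D_q=\frac{w(r)}{q\,w'(r)}=\frac xq .
\end{align}
Now consider $\Delta(q)=M(q)-\alpha\ln(1+q)$. Equations \eqref{eq:qx} and \eqref{eq:Mprime} give $4(\beta+\kappa x)(1+q)\Delta'(q)=p(x)$, where
\begin{align} \label{eq:p}
   p(x)=(4\kappa-1)x^2+4(\beta-\alpha\kappa)x+1-4\alpha\beta .
\end{align}
The leading coefficient changes sign at $L=4$. This is the origin of the threshold in \eqref{eq:main}.

Fix any $q_0>0$ with $F_L'(q_0)\le0$. Let $r_0=g_L(q_0)$ and $x_0=\tanh(r_0/2)$, and choose
\begin{align}
   \beta=1/D_r(r_0,q_0), \quad \alpha=(1+q_0)\,x_0/q_0 .
\end{align}
Then $r_0$ is the maximizer for $q_0$, so that $M(q_0)=(1-\beta)r_0$ and $p(x_0)=0$. Differentiating the identity $D(g_L(q),q)=g_L(q)$ at $q_0$ gives
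\begin{align*}
   (1-\beta)\,g_L'(q_0)=M'(q_0)=\frac{\alpha}{1+q_0}.
\end{align*}
It follows that $\beta<1$ and
\begin{align} \label{eq:tau}
   \tau:=\Delta(q_0)=-(1-\beta)(1+q_0)\ln^2(1+q_0)\,F_L'(q_0)
\end{align}
is non-negative. As $\Delta(0+)=0$, the mean value theorem provides an $x_1\in(0,x_0)$ with $p(x_1)\ge0$. There are two cases.

Suppose $L>4$. Then $p$ is strictly concave, and $x_0$ must be the larger of two distinct roots. Thus $\Delta$ decreases on $(q_0,\infty)$. On $(0,q_0)$ it either increases throughout, or it first decreases and then increases. We conclude that $\Delta(q)<\tau$ for all positive $q\ne q_0$, which gives \eqref{eq:plane}. If $q_0$ is a stationary point of $F_L$, then $\tau=0$ and
\begin{align*}
   (1-\beta)g_L(q)-\alpha\ln(1+q)\le\Delta(q)<0, \quad q\ne q_0 .
\end{align*}
In other words, $F_L(q)<\alpha/(1-\beta)=F_L(q_0)$. Every stationary point is thus the strict global maximizer, so there is only one.

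Suppose $L=4$. Then $p$ is affine, and it is either strictly decreasing or identically zero. If it is strictly decreasing, then $\Delta$ is maximized at $q_0$ and $\tau>0$. If it is zero, then $\Delta\equiv0$, and \eqref{eq:p} gives $\alpha=1$ and $\beta=1/4$. Either way \eqref{eq:plane} holds. A stationary point has $\tau=0$ and belongs to the second alternative, so $F_4(q_0)=\alpha/(1-\beta)=4/3$. Equation \eqref{eq:qx} then reads $q_0=(e^{r_0}-1)/2$, and \eqref{eq:g} becomes
\begin{align*}
   y+y^2+y^3=1, \quad y=e^{-r_0/4}.
\end{align*}
This equation has one positive root, so the stationary point is again unique.

In both cases $F_L'\le0$ on $[\pi_L^*,\infty)$, and the proof of Properties~\ref{p:peak} and~\ref{p:plane} is complete.

Property~\ref{p:peak} proves, for four or more users, the unimodality that was observed numerically in~\cite{Kramer21}. It also reduces computing $\gamma_L$ to locating one sign change. For instance, the derivative of $r/\ln(1+w(r)/r)$ changes sign between $r=2.842$ and $r=2.843$, which gives $1.537<\gamma_\infty<1.538$.

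\subsection*{Properties of $\cC_\FB$}
Let $L=\max(K,4)$, so that $\Gamma_K=\gamma_L$. The main result \eqref{eq:main} and its refinements are as follows.
\begin{enumerate} \setcounter{enumi}{3}
\item \label{p:region} Every channel \eqref{eq:model} has $\cC_\FB\subseteq\Gamma_K\cdot\cC$.
\item \label{p:sharp} For each $K\ge2$, the supremum of $C_\FB/C$ over all antenna numbers, matrices, and powers with $C>0$ is $\Gamma_K$. Equal matrices and equal powers suffice.
\item \label{p:rate} If $\pi:=e^{C/m}-1$ is at least $\pi_L^*$, then $C_\FB\le F_L(\pi)\,C$. For $K\ge4$, equality holds if $H_k=I$ and $P_k=m\pi/K$.
\item \label{p:fading} Property~\ref{p:region} also holds if the matrices $H_k(S_i)$ depend on i.i.d.\ states $S_i$ that are independent of the messages and noise and known to the receiver. Here user $k$ knows a given function $v_k(S_i)$ of the current state, both with and without feedback. The feedback comprises the past outputs and states, and power is averaged over the states.
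\item \label{p:massive} Fix $m$ and $\pi>0$, and let each user have one antenna and power $\pi/K$. Suppose the vectors $H_1,H_2,\dots$ are drawn once, i.i.d.\ from a unitarily invariant law with $\E{\|H_k\|^2}=m$, and are known to all terminals. Then almost surely as $K\to\infty$,
\begin{align}
   C_\FB\to m\,g_\infty(\pi), \quad C_\FB/C\to F_\infty(\pi).
\end{align}
\end{enumerate}
To prove Property~\ref{p:region}, fix a feedback code with the matrices \eqref{eq:power} and a non-empty set $\cA$ of users. Write
\begin{align*}
   J=I(W_\cA;Y^n|W_{\cA^c}).
\end{align*}
Let $u_1,\dots,u_m$ be orthonormal eigenvectors of $Q(\cA)$ with eigenvalues $\mu_1,\dots,\mu_m$. List the real and imaginary parts of the numbers $\sqrt2\,u_j^\dagger Y_i$, in order of increasing $i$, as
\begin{align*}
   \tilde Y_t=\tilde Z_t+\sum_{k=1}^KU_{k,t}, \quad t=1,\dots,2mn .
\end{align*}
Here $U_{k,t}$ is the corresponding part of $\sqrt2\,u_j^\dagger H_kX_{k,i}$ and is a function of $(W_k,\tilde Y^{t-1})$. The noise $\tilde Z_t$ is standard normal and independent of $(W_1,\dots,W_K,\tilde Y^{t-1})$.

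Given $T_t=(W_{\cA^c},\tilde Y^{t-1})$, the signals of the users outside $\cA$ are constants. Let $q_t,r_t,d_t$ be the quantities \eqref{eq:qrd} for the users in $\cA$ under the conditional law given $T_t$. These random variables satisfy \eqref{eq:basic} almost surely. The chain rule gives
\begin{align} \label{eq:sum-r}
   \frac12\sum_t\E{r_t}=\sum_tI(W_\cA;\tilde Y_t|T_t)=J .
\end{align}
Data processing and the independence of the messages give
\begin{align}
   \frac12\sum_t\E{d_t} & \le\sum_{k\in\cA}\sum_tI(W_k;\tilde Y_t|T_t) \nonumber\\
   & =\sum_{k\in\cA}I(W_k;Y^n|W_{\cA^c})\le J \label{eq:sum-d}
\end{align}
which is the dependence-balance argument of~\cite{Hekstra,Kramer-Gastpar}. Next, let $\mathcal T_j$ be the set of $2n$ indices that belong to $u_j$. We have
\begin{align} \label{eq:sum-q}
   \frac1{2n}\sum_{t\in\mathcal T_j}\E{q_t}
   \le\frac1n\sum_{i=1}^n\sum_{k\in\cA}\E{|u_j^\dagger H_kX_{k,i}|^2}=\mu_j
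\end{align}
and Jensen's inequality yields
\begin{align*}
   \frac12\sum_t\E{\ln(1+q_t)}\le n\sum_{j=1}^m\ln(1+\mu_j).
\end{align*}
Now apply \eqref{eq:plane} to each triple $(q_t,r_t,d_t)$, take expectations, and sum over $t$. The result is
\begin{align} \label{eq:block}
   (1-\beta)\,\frac Jn\le\alpha\ln\det\left(I+Q(\cA)\right)+m\tau .
\end{align}

Choose $q_0=\pi_L^*$. For a code sequence with vanishing error probability, Fano's inequality and \eqref{eq:block} give
\begin{align*}
   \sum_{k\in\cA}R_k-\delta_n\le\gamma_L\ln\det\left(I+Q(\cA)\right)
\end{align*}
for all $\cA$, where $0\le\delta_n\to0$. Although the eigenvectors depend on $\cA$, the matrices $Q_k$ do not. The tuple with entries $\max(R_k-\delta_n,0)/\gamma_L$ therefore satisfies \eqref{eq:C}: for each $\cA$, use the bound for the subset of $\cA$ on which the entries are positive. Since $\cC$ is closed, Property~\ref{p:region} follows.

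Property~\ref{p:sharp} holds for $K\ge4$ because the scalar channel with $P_k=\pi_K^*/K$ attains $\gamma_K$. For $K=2$ we use one strong dimension and many weak ones. Let $a>0$ and
\begin{align*}
   H_1=H_2=\mathrm{diag}(e^{2a},1,\dots,1), \quad P_1=P_2=1+a .
\end{align*}
Hadamard's inequality and $\ln(1+x)\le x$ give, for every $m$,
\begin{align}
   C & \le\ln\left(1+e^{4a}(2+2a)\right)+2+2a \nonumber\\
     & \le6a+2+\ln(3+2a). \label{eq:C-example}
\end{align}
With feedback we use a simple block-Markov code of the type introduced by Cover and Leung~\cite{Cover-Leung}. Choose
\begin{align*}
   R<(m-1)\ln\left(1+\frac{4a}{m-1}\right)
\end{align*}
and note that $R<4a<\ln(1+e^{4a})$. The code has three steps.
\begin{itemize}
\item In each block, both users send a fresh message of rate $R$ with power 1 in the strong dimension. User 1 subtracts its own codeword from the feedback and decodes the message of user 2.
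\item In the next block, both users send the same codeword for that message in the weak dimensions, each with power $a$. The received power is $4a$, so the receiver can decode the message.
\item The receiver removes the codeword of user 2 from the strong dimension of the earlier block and decodes the message of user 1.
\end{itemize}
Each step is point-to-point decoding at a rate below capacity. Letting first the block length and then the number of blocks grow, we achieve the sum-rate $2R$. This can be made to approach $8a$ as $m\to\infty$. By \eqref{eq:C-example}, the gain factor then approaches $4/3$ as $a\to\infty$.

For $K=3$, give each user the same matrix and the power $2(1+a)/3$, and let each pair of users run the above code for one third of the time. The sum-rate and the bound \eqref{eq:C-example} are unchanged. This proves Property~\ref{p:sharp}. Since $\gamma_2<\gamma_3<4/3$ by Properties~\ref{p:mono} and~\ref{p:peak}, the scalar constants fail for vector channels with two or three users.

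For Property~\ref{p:rate}, let $\cA$ contain all users and choose $q_0=\pi$. Fano's inequality, \eqref{eq:block}, and the equality case of \eqref{eq:plane} give
\begin{align*}
   (1-\beta)C_\FB\le m\left[\alpha\ln(1+\pi)+\tau\right]=m(1-\beta)\,g_L(\pi)
\end{align*}
which is the claimed bound. If $H_k=I$ and $P_k=m\pi/K$, then $C=m\ln(1+\pi)$, and $m$ separate scalar codes achieve $m\,g_K(\pi)$.

For Property~\ref{p:fading}, define
\begin{align*}
   Q_k(s)=\frac1n\sum_{i=1}^n\E{X_{k,i}X_{k,i}^\dagger\,\middle|\,S_i=s}
\end{align*}
and $Q(\cA,s)=\sum_{k\in\cA}H_k(s)Q_k(s)H_k(s)^\dagger$. Since $S_i$ is independent of $(W_k,Y^{i-1},S^{i-1})$, the matrix $Q_k(s)$ depends on $s$ only through $v_k(s)$. Also, $\E{\tr Q_k(S)}\le P_k$. Repeat the proof of \eqref{eq:block} with $S^n$ added to the conditioning in $J$ and to $T_t$, using a measurably chosen eigenbasis of $Q(\cA,S_i)$ at time $i$. The relations \eqref{eq:sum-r} and \eqref{eq:sum-d} are unchanged. The bound \eqref{eq:sum-q} holds with the eigenvalues of $Q(\cA,s)$ when the terms for time $i$ are conditioned on $S_i=s$. For $q_0=\pi_L^*$ we obtain
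\begin{align*}
   J/n\le\gamma_L\,\E{\ln\det\left(I+Q(\cA,S)\right)}.
\end{align*}
Without feedback, user $k$ can multiply the symbols of a white Gaussian codebook by $Q_k(S_i)^{1/2}$. The coding theorem for the memoryless MAC with output $(Y,S)$ shows that this achieves all tuples with $\sum_{k\in\cA}R_k\le\E{\ln\det(I+Q(\cA,S))}$ for all $\cA$. The proof now ends like that of Property~\ref{p:region}.

Finally, consider Property~\ref{p:massive}. The strong law of large numbers gives $(\pi/K)\sum_kH_kH_k^\dagger\to\pi I$, and hence $C\to m\ln(1+\pi)$. For the converse, let $\cA$ contain all users and put $\bar r=J/(mn)$. By \eqref{eq:basic} we have $2\sinh(r_t/2)\le\sqrt{q_td_t}$. Average over $t$ and $T_t$, using convexity on the left and the Cauchy--Schwarz inequality on the right. Then \eqref{eq:sum-r}--\eqref{eq:sum-q} give
\begin{align*}
   w(\bar r)\le\bar q\,\bar r, \quad \bar q=\frac{\pi}{mK}\sum_{k=1}^K\|H_k\|^2 .
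\end{align*}
Thus $C_\FB\le m\,g_\infty(\bar q)$, and $\bar q\to\pi$ almost surely. Appendix~\ref{app:massive} constructs codes that meet this bound in the limit.

\section{Conclusions}
\label{sec:conclusions}
Among all memoryless $K$-user Gaussian MACs with average power constraints, the best bound on the multiplicative feedback gain is $4/3$ for $K\le4$ and $\gamma_K$ for $K\ge4$. The bound applies to the whole capacity region and is below 1.538 for any number of users and antennas. The limiting factor does not require specially aligned channels. By Property~\ref{p:massive} with $\pi=\pi_\infty^*$, it is approached for every fixed number of receive antennas by single-antenna users with static i.i.d.\ Rayleigh channel vectors.

These results do not determine $\cC_\FB$ itself. Our examples for $K=2,3$ use a growing number of antennas, and we have not found the best constants for these $K$ and a fixed $m\ge2$. The converse also relies on the noise being independent over time, so it does not cover colored noise or intersymbol interference.

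\appendices
\section{The Single-Letter Bound}
\label{app:basic}
We prove \eqref{eq:basic} by transporting the output to a Gaussian variable. Such changes of variables are used for other information inequalities in~\cite{Rioul,Bai}. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, let $U=\sum_kU_k$, and let $f$ be the density of $\tilde Y$. Define
\begin{align*}
   \psi(y)=\Phi^{-1}\big(\Pr[\tilde Y\le y]\big), \quad G=\psi(\tilde Y).
\end{align*}
Then $\psi$ is a smooth increasing bijection of the real line, $G$ is standard normal, and $f(y)=\phi(\psi(y))\psi'(y)$.

The function $\chi=\phi\circ\Phi^{-1}$ is concave because $\chi'=-\Phi^{-1}$. Hence
\begin{align*}
   f(y) & =\E{\chi(\Phi(y-U))} \\
        & \le\chi\left(\E{\Phi(y-U)}\right)=\phi(\psi(y))
\end{align*}
so that $0<\psi'\le1$. This is a one-dimensional instance of Caffarelli's contraction theorem~\cite{Caffarelli}. The variable $\Lambda=-\ln\psi'(\tilde Y)$ is thus non-negative. The formula for $f$ gives $h(\tilde Y)=h(G)+\E{\Lambda}$, where $h$ is differential entropy. Since $h(G)=h(\tilde Z)$, we have $\E{\Lambda}=r/2$.

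Gaussian integration by parts states that $\E{G\,v(G)}=\E{v'(G)}$ for a smooth increasing $v$ with $\E{v(G)^2}<\infty$. Apply it to $v=\psi^{-1}$. Apply it also to $v=\psi(U+\cdot)$, conditionally on $U$ and with $\tilde Z$ in the role of $G$. We obtain
\begin{align*}
   \mathrm{E}[\tilde YG]=\E{e^{\Lambda}}, \quad \mathrm{E}[\tilde ZG]=\E{e^{-\Lambda}}.
\end{align*}
Subtracting and using the convexity of $\sinh$ on $[0,\infty)$ gives
\begin{align} \label{eq:lower}
   \sum_k\E{U_kG}=2\,\E{\sinh\Lambda}\ge2\sinh(r/2).
\end{align}

Let $\rho_k$ be the correlation coefficient of $U_k$ and $G$, with $\rho_k=0$ if $U_k$ is constant. The best affine estimate of $G$ from $U_k$ has error variance $1-\rho_k^2$. The maximum entropy bound therefore gives
\begin{align*}
   2I(U_k;\tilde Y)=2I(U_k;G)\ge-\ln(1-\rho_k^2).
\end{align*}
By \eqref{eq:lower}, the Cauchy--Schwarz inequality, and the concavity of $1-e^{-x}$, we have
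\begin{align*}
   w(r)\le q\sum_k\rho_k^2\le q\sum_k\left(1-e^{-2I(U_k;\tilde Y)}\right)\le q\,b_K(d).
\end{align*}
This proves \eqref{eq:basic} because $b_K\le b_L$.

\section{Codes for Isotropic Channels}
\label{app:massive}
Fix $0<r<g_\infty(\pi)$ and choose $N$ so large that $q:=w(r)/b_N(r)<\pi$. Choose $0<\epsilon<1/3$ with $(1+\epsilon)q<(1-3\epsilon)\pi$. We show that, almost surely, the sum-rate $mr$ is achievable for all large $K$.

First consider $N$ users on the scalar channel. We use a fixed-gain form of Kramer's Fourier code~\cite{Kramer02}; see also~\cite{Ardestanizadeh}. Let $\omega$ be a primitive $N$th root of unity, and let $f_i$ be the vector with entries $f_i(k)=\omega^{ik}/\sqrt N$. User $k$ maps its message to a point $\theta_{k,1}$ of a square grid in the complex unit square, and then uses
\begin{align}
   X_{k,i} & =\sqrt q\;\overline{f_i(k)}\,\theta_{k,i} \nonumber\\
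   \theta_{k,i+1} & =e^{r/(2N)}\left(\theta_{k,i}-\frac{1-e^{-r}}{\sqrt q}f_i(k)Y_i\right). \label{eq:update}
\end{align}
The output is $Y_i=\sqrt q\,f_i^\dagger\theta_i+Z_i$, so each Fourier coefficient $\xi$ of the state vector $\theta_i$ is sent once every $N$ steps. From one transmission to the next it changes as
\begin{align*}
   \xi\mapsto e^{-r/2}\xi-e^{r/2}(1-e^{-r})Z_i/\sqrt q .
\end{align*}
The effect of the initial state decays geometrically, and the second moment of $\xi$ at its transmission times tends to $(e^r-1)/q$. Distinct coefficients are driven by distinct noise samples. Therefore
\begin{align*}
   \E{|\theta_{k,i}|^2}\to\frac{e^r-1}{Nq}\sum_{s=0}^{N-1}e^{-sr/N}=\frac{w(r)}{q\,b_N(r)}=1
\end{align*}
and the power per user tends to $q/N$. Unrolling \eqref{eq:update} shows that $\theta_{k,1}$ differs from a known linear function of $Y^n$ by $e^{-nr/(2N)}\theta_{k,n+1}$. By Chebyshev's inequality, each user achieves every rate below $r/N$. This last step uses only \eqref{eq:update} and the boundedness of the second moments.

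Next consider a \emph{team} of $m$ groups with $N$ users each. Let $e_1,\dots,e_m$ be the standard basis. Suppose there are $a>0$ and a unitary matrix $V$ such that every user $k$ in group $j$ satisfies
\begin{align} \label{eq:team}
   \left\|V^\dagger H_k/a-e_j\right\|\le\eta .
\end{align}
Group $j$ runs \eqref{eq:update} with its inputs divided by $a$ and with the $j$th entry of $V^\dagger Y_i$ as the output. For $\eta=0$, this gives $m$ decoupled copies of the scalar code. In general, the $mN$ states obey a noise-driven linear recursion of period $N$ whose coefficients are continuous in the vectors $V^\dagger H_k/a$. At $\eta=0$, the transition matrix over one period is $e^{-r/2}I$. For small $\eta$ this matrix remains a strict contraction, so the second moments are bounded and their periodic limits are continuous in the coefficients. Hence there is an $\eta>0$, independent of $a$ and $V$, for which the team achieves the sum-rate $mr$ with power at most $(1+\epsilon)q/(Na^2)$ per user.

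It remains to form teams. By unitary invariance, we may generate the channel vectors as $H_k=a_kV_ke_{j(k)}$, where $j(k)\in\{1,\dots,m\}$ is congruent to $k$ modulo $m$. The pairs $(a_k,V_k)$ are i.i.d., $a_k$ has the law of $\|H_k\|$, and $V_k$ is a Haar unitary matrix independent of $a_k$. Choose a compact interval $\mathcal I\subset(0,\infty)$ with $\E{a_k^2\,1(a_k\in\mathcal I)}\ge(1-\epsilon)m$. Partition the product of $\mathcal I$ and the unitary group into finitely many Borel cells $c$, with probabilities $p_c$ and representatives $(\hat a_c,\hat V_c)$. Make the cells so small that
\begin{align*}
   \sum_cp_c\hat a_c^2\ge(1-2\epsilon)m
\end{align*}
and that \eqref{eq:team} holds with $(a,V)=(\hat a_c,\hat V_c)$ and $j=j(k)$ whenever $(a_k,V_k)$ lies in cell $c$.

Almost surely, cell $c$ contains $(p_c+o(1))K/m$ of the first $K$ users for each value of $j(k)$. It thus supplies $(p_c+o(1))K/(mN)$ disjoint teams. The remaining users stay silent. Let $A$ be the sum of $\hat a_c^2$ over all teams, so that $A\ge(1-3\epsilon)K/N$ for large $K$. Let the teams transmit one at a time, and give each team from cell $c$ the time fraction $\hat a_c^2/A$. The sum-rate is $mr$, and the average power of each user is at most
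\begin{align*}
   \frac{\hat a_c^2}{A}\cdot\frac{(1+\epsilon)q}{N\hat a_c^2}
   \le\frac{(1+\epsilon)q}{(1-3\epsilon)K}<\frac\pi K .
\end{align*}
Letting $r$ increase to $g_\infty(\pi)$ along a sequence completes the proof of Property~\ref{p:massive}.

\begin{thebibliography}{99}

\bibitem{ElGamal-Kim}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.

\bibitem{Thomas}
J.~A. Thomas, ``Feedback can at most double Gaussian multiple access channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, no.~5, pp.~711--716, 1987.

\bibitem{Ozarow}
L.~H. Ozarow, ``The capacity of the white Gaussian multiple access channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, no.~4, pp.~623--629, 1984.

\bibitem{Kramer02}
G.~Kramer, ``Feedback strategies for white Gaussian interference networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~6, pp.~1423--1438, 2002.

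\bibitem{Sula}
E.~Sula, M.~Gastpar, and G.~Kramer, ``Sum-rate capacity for symmetric Gaussian multiple access channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~5, 2020; arXiv:1811.09525.

\bibitem{Kramer21}
G.~Kramer, ``Feedback gains for Gaussian massive multiple-access channels,'' arXiv:2105.03901, 2021.

\bibitem{Jafar}
S.~A. Jafar and A.~J. Goldsmith, ``On the capacity of the vector MAC with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~7, pp.~3259--3264, 2006.

\bibitem{BelhadjAmor}
S.~Belhadj~Amor, Y.~Steinberg, and M.~Wigger, ``MIMO MAC-BC duality with linear-feedback coding schemes,'' arXiv:1404.2584.

\bibitem{Gohari}
A.~Gohari and G.~Kramer, ``Dependence balance and capacity bounds for multiterminal communication and wiretap channels,'' arXiv:2009.14814.

\bibitem{Pombra}
S.~Pombra and T.~M. Cover, ``Non white Gaussian multiple access channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~3, pp.~885--892, 1994.

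\bibitem{Ordentlich}
E.~Ordentlich, ``On the factor-of-two bound for Gaussian multiple-access channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, pp.~2231--2235, 1996.

\bibitem{Kramer-Gastpar}
G.~Kramer and M.~Gastpar, ``Dependence balance and the Gaussian multiaccess channel with feedback,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2006.

\bibitem{Ardestanizadeh}
E.~Ardestanizadeh, M.~Wigger, Y.-H. Kim, and T.~Javidi, ``Linear-feedback sum-capacity for Gaussian multiple access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~1, pp.~224--236, 2012.

\bibitem{Hekstra}
A.~P. Hekstra and F.~M.~J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~44--53, 1989.

\bibitem{Cover-Leung}
T.~M. Cover and C.~S.~K. Leung, ``An achievable rate region for the multiple-access channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~3, pp.~292--298, 1981.

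\bibitem{Rioul}
O.~Rioul, ``Optimal transportation to the entropy-power inequality,'' arXiv:1701.08534.

\bibitem{Bai}
Y.~Bai, X.~Wu, and A.~\"Ozg\"ur, ``Information constrained optimal transport: From Talagrand, to Marton, to Cover,'' arXiv:2008.10249.

\bibitem{Caffarelli}
L.~A. Caffarelli, ``Monotonicity properties of optimal transportation and the FKG and related inequalities,'' \emph{Commun. Math. Phys.}, vol.~214, pp.~547--563, 2000.

\end{thebibliography}

\end{document}
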